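# Statistical and Computational Limits of Nonparametric Main Effect and Interaction Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the sample size needed to select the terms of a nonparametric interaction model with $d$ independent uniform predictors and Gaussian noise. Consider the two-way model with fixed-point identifiability conditions, Hölder smoothness $\beta\ge1$, and at most $s$ interactions per predictor, which may be arbitrarily weak. For small $\rho$, large $d$, $s\le d^{1/3}$ and $\log d\le\rho^{-2}$, the minimax sample size for selecting the main effects of size $\rho$ is of order
$$(s/\rho)^{2+1/\beta}\Big\{\log d+\sqrt{\rho^{-1/\beta}(\log d)/b}\Big\}$$
with $b=s$. This exceeds the sample size for selecting interactions. A polynomial-time method attains the same expression with $b=1$. When $s$ and $d$ are suitable powers of $1/\rho$, planted clique conjectures imply that no polynomial-time method improves on it by any power of $\rho$. Optimal selection is then computationally intractable. The results extend to interactions of any fixed order $q$ when $\beta\ge q/2$, and to centering by any bounded nonuniform density. They also yield a conditional computational barrier for prediction under covariate shift.

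**Key words and phrases:** Anchored ANOVA, minimax selection, planted clique, statistical–computational gap, variable selection.

## 1. Introduction

Interaction models are a standard compromise between additive and fully nonparametric regression. A basic task is to decide which of their terms are present. In this paper, we ask how much data the task requires when there are many predictors, and whether that amount suffices for a fast algorithm.

We observe $n$ independent copies of $(\mathbf X,Y)$, where
$$Y=m(\mathbf X)+\epsilon,\qquad m(\mathbf x)=m_\emptyset+\sum_{1\le|J|\le q}m_J(\mathbf x_J).\tag{1.1}$$
Here $J\subset\{1,\ldots,d\}$, $\mathbf X$ is uniform on $[0,1]^d$, and $\epsilon\sim N(0,1)$ is independent of $\mathbf X$. The order $q\ge2$ is fixed, and $q=2$ gives the two-way interaction model. The terms are identified by
$$\int m_J(\mathbf x_J)\,d\nu(x_j)=0,\qquad j\in J,\tag{1.2}$$
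for a chosen probability measure $\nu$ on $[0,1]$. We distinguish three cases.

* **Case 1.** $\nu$ is the point mass at some $x_0$. These are the fixed-point conditions of Gustafson (2000) and Dong and Wu (2022). Put $\gamma=1$.
* **Case 2.** $\nu$ has a bounded density and is not uniform. This arises, for example, when terms are centered by Lebesgue measure and nonuniform predictors are then transformed to uniform ones. Put $\gamma=0$.
* **Case 3.** $\nu$ is uniform, so that it equals the design distribution. Put $\gamma=0$.

In Case 1, $m_j$ is the effect of moving $X_j$ while all other predictors stay at baseline. Up to a constant, it is the individual conditional expectation curve (Goldstein et al. (2015)) of the baseline individual.

For parametric interaction models, Bien, Taylor and Tibshirani (2013) and Hao and Zhang (2014) developed selection methods, and Ye and Yang (2018) derived minimax estimation rates. Nonparametric methods include those of Lin and Zhang (2006), Radchenko and James (2010), Agrawal and Broderick (2023), and Park, Kim and Kim (2026). Bhattacharya, Fan and Mukherjee (2024) studied estimation of $m$ in diverging dimension, and Cho and Liu (2026) studied inference on individual effects. Sharp selection boundaries are known for orthogonal components in Gaussian white noise (Butucea and Stepanova (2017); Stepanova and Turcicova (2025)). That setting corresponds to Case 3, where each term can be tested separately.

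Our starting point is Dong and Wu (2022). They selected terms in Case 1 by backfitting local constant smoothers, and gave a consistency theorem for fixed $d$. They left diverging dimension open and noted that their algorithm is slow. We show that the two issues are linked.

Write $\ell=\log d$, and let $s$ bound the number of interactions per predictor. For terms of order $r<q$ and size $\rho$, define
$$n_b=\Big(\frac s\rho\Big)^{2+\gamma(q-r)/\beta}\Bigg(\ell+\sqrt{\frac{\rho^{-r/\beta}\,\ell}{b}}\Bigg),\qquad b=1,\ldots,s.\tag{1.3}$$
In Cases 1 and 2, with smoothness $\beta\ge q/2$, we prove the following.

1. For each $b$, a sample of order $n_b$ suffices for an algorithm with running time $O(bn\,d^{r+(q-r)b})$. No heredity assumption is needed.
2. Suppose that $\rho$ is small, $d$ is large, $s\le d^{1/3}$ and $\ell\le\rho^{-2}$. Then every method needs order $n_s$ observations. Statistics of degree at most $b\ell/12$ need order $n_b$.
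3. Suppose that $s$ and $d$ are powers of $1/\rho$, with $d$ a large enough power. Then polynomial-time methods need $n_1\rho^{o(1)}$ observations. This follows from the planted clique conjecture when $s$ is polynomially smaller than $\rho^{-r/(2\beta)}$, and from its bipartite version in general.

The ratio $n_1/n_s$ is of order $\min\{\sqrt s,\,1+(\rho^{-r/\beta}/\ell)^{1/2}\}$. There is no such gap for terms of the highest order, or in Case 3. The gap is caused by interactions that are too weak to be found one at a time, but that together carry a large lower-order effect. To our knowledge, neither the minimax sample size nor the gap was previously known in Cases 1 and 2.

The closest earlier work is Collier and Dalalyan (2017), on estimating the sum of the columns of a column-sparse Gaussian mean matrix. Our search step adapts their greedy subset selection. They asked whether the loss incurred by their fast estimators can be avoided in polynomial time. Xie and Huang (2026) gave evidence of computational barriers for scalar linear functionals in sparse linear regression. Our hard instances have the rank-one structure of sparse principal component analysis. For that problem, hardness goes back to Berthet and Rigollet (2013), and a tradeoff in $b$ to Ding et al. (2019).

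Section 2 states the conditions and defines the local constant statistics. Section 3 gives the selection method, and Section 4 discusses its cost and an example. The main theorems are in Section 5. Section 6 treats prediction, and Section 7 concludes. All proofs are in the Appendix.

## 2. Local Constant Estimation in the Interaction Model

### 2.1. Conditions

Fix $\beta\ge q/2$ and $L>0$, and let $d\ge\max(3,q)$. The Hölder norm $\|f\|_{C^\beta}$ is the largest of the sup norms of the partial derivatives of order less than $\beta$, and of the Hölder constants of the highest of these derivatives. The class $\mathcal F(s)$ consists of all $m$ in (1.1)–(1.2) that satisfy two conditions.

**Condition 1.** $\|m\|_\infty\le L$, and $\|m_J\|_{C^\beta}\le L$ for all $J$.

**Condition 2.** There is a family $\mathcal E$ of $q$-element sets, with each predictor in at most $s$ members, such that every $J$ with $|J|\ge2$ and $m_J\neq0$ lies inside a member of $\mathcal E$.

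For $q=2$, Condition 2 says that the interaction graph has maximum degree at most $s$. Let $\mathcal G(s)\subset\mathcal F(s)$ be the subclass in which $|\mathcal E|\le s$ and the nonzero main effects also lie inside members of $\mathcal E$. For selection, our upper bounds hold on $\mathcal F(s)$ and our lower bounds hold already on $\mathcal G(s)$.

Let $E_j$ denote integration over $x_j\in[0,1]$. For a function $f$ of $\mathbf x_J$, put $f^\circ=\prod_{j\in J}(\mathrm{Id}-E_j)f$, and call $|f|_*=\|f^\circ\|_2$ its *size*. This is the $L^2$ distance from $f$ to sums of functions of fewer variables. For a main effect, it is the standard deviation of $m_j(X_j)$. Under (1.2), $|m_J|_*=0$ if and only if $m_J=0$.

A selected collection of $r$-element sets is **$\rho$-correct** if it contains every such $J$ with $|m_J|_*\ge\rho$ and no $J$ with $m_J=0$. When all nonzero terms of order $r$ have size at least $\rho$, this is exact recovery.

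Throughout, $0<\rho\le1$. Constants $c,C,c_0,\ldots$ depend only on $q,\beta,L$ and $\nu$, and $c,C$ may change from line to line.

### 2.2. Smoothing within a term

Fix $J$ with $|J|=r$, and let $A\ge2$ be a large constant. Let $p$ be the smallest multiple of $\lceil\beta\rceil$ that is at least $A\rho^{-1/\beta}$. Divide $[0,1]^J$ into $P=p^r$ equal cubic cells. Since $\beta\ge q/2$,
$$P\le C\rho^{-r/\beta}\le C\rho^{-2}.\tag{2.1}$$
Let $\widetilde\Psi(\mathbf x_J)\in\mathbb R^P$ be $\sqrt P$ times the vector of cell indicators. Put $\Psi=\Gamma\widetilde\Psi$, where $\Gamma=(I_p-\mathbf 1\mathbf 1^T/p)^{\otimes r}$. Then $\Psi$ integrates to zero in each coordinate. The Euclidean norm $\|\int\Psi f\|$ is the $L^2$ norm of the cellwise average of $f^\circ$.

### 2.3. Smoothing across the other predictors

In Cases 2 and 3, let $\kappa$ be the density of $\nu$. In Case 1, put $h=(\rho/s)^{1/\beta}/A$ and take an interval of length $h$ in $[0,1]$ that contains $x_0$. Let $\kappa$ be the Legendre kernel on this interval that reproduces the value at $x_0$ of every polynomial of degree less than $\beta$. Then $|\kappa|\le C/h$.

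A *partner set* is a set $U$, possibly empty, that is disjoint from $J$ and has $|U|\le q-r$. Put $w_U(\mathbf x)=\prod_{l\in U}\{\kappa(x_l)-1\}$. These functions are mutually orthogonal, and
$$\|w_U\|_\infty\le \frac Cv,\qquad\int w_U^2\le \frac Cv,\qquad\text{where } v=(\rho/s)^{\gamma(q-r)/\beta}.\tag{2.2}$$

Define $\theta_U=E\{Y\Psi(\mathbf X_J)w_U(\mathbf X)\}$. Let $Z^{(1)}_U$ and $Z^{(2)}_U$ be the corresponding averages over the two halves of the sample, dropping one observation if $n$ is odd. For a family $\mathcal A$ of partner sets, write $\theta_{\mathcal A}=\sum_{U\in\mathcal A}\theta_U$, and similarly for $Z$. We estimate $\|\theta_{\mathcal A}\|$ by
$$Q(\mathcal A)=\max\big\{\langle Z^{(1)}_{\mathcal A},Z^{(2)}_{\mathcal A}\rangle,0\big\}^{1/2}.$$

## 3. Selection of Main Effects and Interactions

Lemma 1 in the Appendix shows that $\sum_U\theta_U$ equals $\int\Psi m_J$ up to a small bias, and that only $O(s)$ summands are nonzero. Summing the estimates over all $U$ would add too much noise. We therefore search for the summands that matter, examining up to $b$ of them at a time. For a large constant $C_*$, let
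$$\delta_i=C_*\Bigg\{\frac{i\,(i\ell+\sqrt{Pi\ell})}{nv}\Bigg\}^{1/2}.\tag{3.1}$$

**Algorithm 1.** For each $J$ with $|J|=r$:

*Step 1.* Compute $Z_U^{(1)}$ and $Z_U^{(2)}$ for all partner sets. Start with an empty family $\mathcal S$.

*Step 2.* List the families $\mathcal A$ of between $1$ and $b$ nonempty partner sets, in order of nondecreasing cardinality, and pass through the list once. Whenever $\mathcal A\cap\mathcal S$ is empty and $Q(\mathcal A)>3\delta_{|\mathcal A|}$, replace $\mathcal S$ by $\mathcal S\cup\mathcal A$. Skip this step if $r=q$ or in Case 3.

*Step 3.* Select $J$ if $Q(\mathcal S\cup\{\emptyset\})>c_0\rho/4$, with $c_0$ from Lemma 1.

## 4. Computational Cost and an Example

### 4.1. Cost

We use the real-arithmetic model that is customary for average-case reductions. Evaluating elementary functions, the normal distribution function or the density of $\nu$ has unit cost. So does drawing from the uniform law, the normal law or $\nu$.

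At the sample sizes we consider, $P\le Cn$. Step 1 then costs $O(nd^q)$ in total, and Step 2 examines at most $d^{r+(q-r)b}$ families. The total cost is $O(bn\,d^{r+(q-r)b})$. For $b=1$ in the two-way model, this is $O(nd^2)$.

### 4.2. An example

Take $q=2$ and Case 1, and let
$$m(\mathbf x)=\frac\rho s\,g(x_1)\sum_{k\in S}\varphi(x_k),\qquad|S|=s,\quad 1\notin S.$$
Here $g$ is an oscillating function with unit variance, and $\varphi$ is a narrow bump with $\varphi(x_0)=1$ and $\int\varphi=0$. The main effect of $X_1$ has size $\rho$, although $E(Y\mid X_1)=0$. It can be seen only through the $s$ interactions, each of which carries a fraction $1/s$ of it.

All these interactions share the unknown shape $g$. Pooling $b$ of them multiplies the squared signal by $b^2$. By (3.1), it multiplies the squared threshold by only about $b^{3/2}$ when $P\ge b\ell$. Pooling therefore helps, but one has to search for the right $b$ predictors.

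## 5. Consistency and Optimality

Besides $n_b$, define
$$n_*=\rho^{-2}\big(\ell+\sqrt{\rho^{-r/\beta}\ell}\,\big).$$

**Theorem 1.** *Let $m\in\mathcal F(s)$ and $1\le b\le s$. Algorithm 1 is $\rho$-correct with probability at least $1-C/d$ in each of the following situations:*

*(a) $r<q$, Case 1 or 2 holds, and $n\ge Cn_b$;*

*(b) $r=q$ or Case 3 holds, and $n\ge Cn_*$.*

A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations. This covers all polynomials of degree $D$ in the data and all U-statistics of order $D$. It is the samplewise version (Brennan et al. (2021)) of the low-degree framework (Hopkins (2018)).

**Theorem 2.** *There are constants $c,\rho_0,d_0>0$ such that the following hold whenever $\rho\le\rho_0$, $d\ge d_0$, $s\le d^{1/3}$ and $\log d\le\rho^{-2}$.*

*(a) Let $r<q$ in Case 1 or 2. If $n\le cn_s$, every selector fails to be $\rho$-correct with probability at least $0.4$ for some $m\in\mathcal G(s)$.*

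*(b) If $r=q$ or Case 3 holds, the same conclusion holds for $n\le cn_*$.*

*(c) Let $r<q$ in Case 1 or 2. There is a prior on $\mathcal G(s)$, under which $|m_{\{1,\ldots,r\}}|_*=\rho$, with the following property. If $1\le b\le s$ and $n\le cn_b$, every statistic $T$ of degree at most $b\ell/12$ satisfies*
$$|E_{\rm prior}T-E_{m=0}T|\le0.1\,\{\mathrm{Var}_{m=0}T\}^{1/2}.$$

Theorems 1 and 2 involve no conjectures. To pass from low-degree statistics to all polynomial-time methods, we use two standard hypotheses; see Brennan and Bresler (2020, Section 2). A test *solves* a problem if both of its error probabilities tend to zero.

**Planted clique conjecture (PC).** Let $K_0=o(\sqrt N)$. No randomized polynomial-time test solves the problem of distinguishing the random graph $G(N,1/2)$ from the same graph with a uniformly placed $K_0$-clique.

**Bipartite planted clique conjecture (BPC).** Let $N$ and $M$ be polynomially related, $K_0=o(\sqrt N)$ and $s=o(\sqrt M)$. No randomized polynomial-time test solves the problem of distinguishing an $N\times M$ matrix of fair bits from the same matrix with a uniformly placed $K_0\times s$ submatrix of ones.

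**Theorem 3.** *Let $r<q$ in Case 1 or 2. Fix $\chi,\eta>0$ and $\chi'\ge\max(3\chi,r/\beta)$, and put*
$$s=\lceil\rho^{-\chi}\rceil,\qquad d=\lceil\rho^{-\chi'}\rceil,\qquad n=\lceil\rho^{\eta}n_1\rceil.$$
*Assume either that PC holds and $\chi<r/(2\beta)$, or that BPC holds. Then no randomized polynomial-time selector is $\rho$-correct with probability tending to one, uniformly over $\mathcal G(s)$, as $\rho\to0$.*

If $\eta<\frac12\min(\chi,r/\beta)$, Algorithm 1 with $b=s$ succeeds at the sample size of Theorem 3. Thus the gap between the statistical and computational limits is a power of $\rho$. Table 1 gives an illustration.

**Table 1.** Necessary and sufficient sample sizes, up to factors $\rho^{o(1)}$, for $q=2$, $\beta=2$, $d=\lceil1/\rho\rceil$ and $s=\lceil\rho^{-\chi}\rceil$ with $0<\chi<1/4$.

| Terms selected | Any method | Polynomial time, under PC |
|---|---|---|
| Main effects, Case 3 | $\rho^{-9/4}$ | $\rho^{-9/4}$ |
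| Interactions, any case | $\rho^{-10/4}$ | $\rho^{-10/4}$ |
| Main effects, Case 2 | $s^{3/2}\rho^{-9/4}$ | $s^{2}\rho^{-9/4}$ |
| Main effects, Case 1 | $s^{2}\rho^{-11/4}$ | $s^{5/2}\rho^{-11/4}$ |

With fixed-point conditions, main effects are harder to select than interactions, even when $s=1$.

When $q=2$, $r=1$ and $x_0=1/2$, each alternative in our lower bounds has exactly one nonzero main effect, of size at least $\rho$, and satisfies weak heredity. The lower bounds therefore also apply to exact recovery of the main effects under weak heredity and a minimum-size condition on the main effects.

## 6. Prediction under a Shifted Design

The barrier also appears in a task whose target does not depend on how the terms are identified. Suppose that we train on the uniform design and predict at points drawn from $\nu^{\otimes d}$. Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu^{\otimes d})$. An estimator is polynomial-time if it can be both fitted and evaluated in polynomial time.

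**Theorem 4.** *Assume Case 2, with the density of $\nu$ also bounded away from zero.*

*(a) If $n\ge C\{s^2\rho^{-2}\ell+(s/\rho^2)^{1+q/(2\beta)}\}$, there is an estimator with $\|\widehat m-m\|_\nu\le\rho$ with probability at least $1-C/d$, for every $m\in\mathcal G(s)$.*

*(b) Assume BPC. Take $s$ and $d$ as in Theorem 3 with $r=q-1$, and let $n=\lceil s^2\rho^{-2-(q-1)/(2\beta)+\eta}\rceil$ for a fixed $\eta>0$. Then no randomized polynomial-time estimator has $\|\widehat m-m\|_\nu\le\rho$ with probability tending to one, uniformly over $\mathcal G(s)$.*

If $\beta>q/2$ and $\chi\ge2q/(2\beta-q)$, the first term in (a) dominates. Under BPC, a polynomial-time predictor then needs more observations than an unrestricted one, by a factor of at least $\rho^{-(q-1)/(2\beta)+o(1)}$.

## 7. Discussion

The choice of identifiability conditions changes both the sample size and the computational complexity of selecting lower-order terms. Among the conventions considered here, only centering at the design distribution avoids the gap.

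Our reduction also bears on the question of Collier and Dalalyan (2017). Its first step produces a Gaussian matrix with $P$ rows and at most $s$ nonzero mean columns. Their sum is either zero or has squared norm $s^2P^{1/2-\eta'+o(1)}$, with $\eta'>0$ arbitrarily small. Under BPC, and for the dimensions in Theorem 3, the term $s^2\sqrt P$ in their polynomial-time risk bound therefore cannot be improved by a power of $P$.

The lower bounds apply to any family of designs that contains the uniform one. Theorem 1 extends to a known joint design density that is bounded below by a constant. It suffices to divide $Y$ by that density, which preserves $\theta_U$ and the moment bound in Lemma 2. We have not treated unknown dependent designs, or adaptation to $s$, $\beta$ and $\rho$. We also do not know whether PC alone implies Theorem 3 for $\chi\ge r/(2\beta)$.

## Appendix: Proofs

### A.1. Two lemmas

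Fix $J$ and put $\bar s=2^qs$. Let $\mathcal N$ be the family of nonempty partner sets $U$ for which $J\cup U$ lies inside a member of $\mathcal E$. Then $|\mathcal N|\le\bar s$.

Part (c) of the next lemma is a known device from goodness-of-fit testing; see Arias-Castro, Pelletier and Saligrama (2018).

**Lemma 1.** *(a) $\theta_U=0$ unless $U\in\mathcal N\cup\{\emptyset\}$.*

*(b) In Case 1, $\|\sum_U\theta_U-\int\Psi m_J\|\le Csh^\beta$. The difference is zero in Cases 2 and 3, and when $r=q$.*

*(c) If $p$ is a multiple of $\lceil\beta\rceil$, then $\|\int\Psi f\|\ge c_0|f|_*-Cp^{-\beta}\|f\|_{C^\beta}$ for every function $f$ of $\mathbf x_J$.*

*The constants do not depend on $A$.*

*Proof.* The function $\Psi w_U$ integrates to zero in each coordinate of $J\cup U$. Hence $m_{J'}$ contributes to $\theta_U$ only if $J'\supset J\cup U$, which gives (a). Summing over $U$ yields
$$\sum_U\theta_U=\sum_{J'\supset J}\int\Psi\,m_{J'}\prod_{l\in J'\setminus J}\kappa(x_l)\,d\mathbf x_{J'}.$$
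The term $J'=J$ is $\int\Psi m_J$, and at most $\bar s$ other terms are nonzero. In each of them, integrate first over one $x_l$ with $l\in J'\setminus J$. By (1.2), the result is zero in Cases 2 and 3. In Case 1 it is at most $Ch^\beta$ in absolute value, by (1.2) and Taylor's theorem. Since $\int|\kappa|\le C$ and $\|\int\Psi f\|\le\|f\|_2$, part (b) follows.

For (c), group the cells into cubes with $\lceil\beta\rceil$ cells per side. On each cube, $f^\circ$ is uniformly within $Cp^{-\beta}\|f\|_{C^\beta}$ of a polynomial of degree less than $\beta$.

A univariate polynomial of degree less than $\beta$ with zero mean on $\lceil\beta\rceil$ disjoint intervals has too many roots, and so vanishes. By tensorization, cell averaging is injective on polynomials of degree less than $\beta$ on a cube. By finite dimensionality and scaling, it retains at least a fixed fraction $c_0$ of their $L^2$ norm. Cell averaging is also an $L^2$ contraction, so the triangle inequality gives (c). ∎

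**Lemma 2.** *Let $|\mathcal A|=i$, $\sigma^2=i/(nv)$ and $t\ge1$. For any number of cells $P$ with $P\sigma^2(t+\sqrt{Pt})\le1$, with probability at least $1-Ce^{-t}$,*
$$\|Z^{(1)}_{\mathcal A}-\theta_{\mathcal A}\|\le C\sigma\sqrt{t+P},\qquad\big|Q(\mathcal A)-\|\theta_{\mathcal A}\|\big|\le C\sigma\big(t+\sqrt{Pt}\big)^{1/2}.$$

*Proof.* Let $V=\sum_{U\in\mathcal A}w_U$, which does not involve $\mathbf x_J$. By (2.2) and orthogonality, $|V|\le Ci/v$ and $\int V^2\le Ci/v$. For $\|e\|\le1$ and integers $k\ge2$, it follows that
$$E|Y\langle e,\widetilde\Psi\rangle V|^k\le k!\,C^k\,(i/v)\big(\sqrt P\|e\|_\infty\,i/v\big)^{k-2}.$$
Let $\widetilde\xi$ be the centered average of $Y\widetilde\Psi V$ over one half of the sample. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$|\langle e,\widetilde\xi\rangle|\le C\big(\sigma\sqrt x+\sigma^2\sqrt P\|e\|_\infty x\big).\tag{A.1}$$
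If $x\le t+\sqrt{Pt}$, the right side is at most $C\sigma\sqrt x$.

Apply this to the coordinate vectors with $x=t+\log P\le t+\sqrt{Pt}$. With probability at least $1-2e^{-t}$, we obtain $\|\widetilde\xi\|_\infty\le C_1\sigma\sqrt{t+\log P}$. On this event, either $\|\widetilde\xi\|\le\sigma\sqrt{t+P}$, or $\widetilde\xi/\|\widetilde\xi\|$ belongs to
$$B=\Big\{e:\ \|e\|\le1,\ \|e\|_\infty\le C_1\sqrt{(t+\log P)/(t+P)}\Big\}.$$
The set $B$ contains a $1/2$-net of at most $5^P$ points. Apply (A.1) on this net with $x=t+P\log5$. Because $P\sigma^2(t+\log P)\le1$, both terms in (A.1) are at most $C\sigma\sqrt{t+P}$. In either case, $\|\widetilde\xi\|\le C\sigma\sqrt{t+P}$. Since $\Gamma$ is an orthogonal projection, the first claim follows.

Now write $Z^{(k)}_{\mathcal A}=\theta+\xi_k$, with $\theta=\theta_{\mathcal A}$. Apply (A.1) with $x=t$ to both halves in the direction of $\theta$. Apply it also to the second half in the direction of $\xi_1$, conditionally on the first half. With $\Delta=C\sigma(t+\sqrt{Pt})^{1/2}$, this gives
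$$\big|\langle Z^{(1)}_{\mathcal A},Z^{(2)}_{\mathcal A}\rangle-\|\theta\|^2\big|\le C\sigma\sqrt t\,(\|\theta\|+\|\xi_1\|)\le\Delta\|\theta\|+\Delta^2.$$
Hence $|Q(\mathcal A)-\|\theta\||\le2\Delta$. ∎

### A.2. Proof of Theorem 1

Choose $A$ so that the bias in Lemma 1(b) is at most $c_0\rho/16$, and the remainder in Lemma 1(c) for $f=m_J$ is at most $c_0\rho/2$. Then $\|\int\Psi m_J\|\ge c_0\rho/2$ whenever $|m_J|_*\ge\rho$. It suffices to show, for all $J$, that
$$\Big|Q(\mathcal S\cup\{\emptyset\})-\big\|\textstyle\sum_U\theta_U\big\|\Big|\le c_0\rho/16.\tag{A.2}$$

Consider (a). The sequence $\delta_i/i$ is nonincreasing, and $\delta_i/\sqrt i$ is nondecreasing. Hence, for $i\le5\bar s$,
$$\delta_i\le5\bar s\,\delta_b/b\le C\rho\sqrt{n_b/n}.\tag{A.3}$$
By (2.1) and (A.3), Lemma 2 applies with $t=(q+1)i\ell$ once $n\ge Cn_b$. There are at most $d^{qi}$ pairs $(J,\mathcal A)$ with $|\mathcal A|=i$. For $C_*$ large, with probability at least $1-C/d$,
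$$\big|Q(\mathcal A)-\|\theta_{\mathcal A}\|\big|\le\delta_{|\mathcal A|}\quad\text{for all }J\text{ and all }|\mathcal A|\le5\bar s.$$
We work on this event.

Suppose that $\mathcal A$ is added in Step 2, and let $\mathcal A'=\mathcal A\cap\mathcal N$. Then $\|\theta_{\mathcal A'}\|=\|\theta_{\mathcal A}\|>2\delta_{|\mathcal A|}$, so $\mathcal A'$ is nonempty.

If $\mathcal A'\ne\mathcal A$, then $\mathcal A'$ was examined earlier, was disjoint from $\mathcal S$, and was not added. Therefore $\|\theta_{\mathcal A'}\|\le4\delta_{|\mathcal A'|}$. This gives $\delta_{|\mathcal A'|}>\delta_{|\mathcal A|}/2$, and so $|\mathcal A'|>|\mathcal A|/4$. The added families are disjoint, and we conclude that $|\mathcal S|\le4\bar s$.

At the end of Step 2, split $\mathcal N\setminus\mathcal S$ into at most $2\bar s/b$ families of cardinality at most $b$. Each was examined and not added, so each has $\|\theta_{\mathcal A}\|\le4\delta_b$. The left side of (A.2) is thus at most
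$$\delta_{5\bar s}+8\bar s\,\delta_b/b\le13\,\bar s\,\delta_b/b.$$
Now (A.3) gives (A.2).

In (b), $v=1$ and $\sum_U\theta_U=\theta_\emptyset$. Only the family $\{\emptyset\}$ is used, and $\delta_1\le C\rho\sqrt{n_*/n}$. Lemma 2 with $t=(q+1)\ell$ gives (A.2). ∎

### A.3. A family of alternatives

Let $r<q$ in Case 1 or 2, and let $J=\{1,\ldots,r\}$. Choose $M=\lfloor(d-r)/(q-r)\rfloor$ disjoint blocks $U_1,\ldots,U_M$, each of $q-r$ predictors outside $J$. Let $\varrho$ be small and put $a=\varrho/s$.

In A.3–A.5, $p$ denotes the power of two in $(c_1\varrho^{-1/\beta}/2,\ c_1\varrho^{-1/\beta}]$, where $c_1$ is a small constant. Again $P=p^r$, so $\varrho^2P\le C$.

We use the usual bump construction (Ingster and Suslina (2003)). Fix piecewise polynomials $\zeta$ and $\varphi_0$ with $\lceil\beta\rceil$ continuous derivatives, as follows.

* $\zeta$ is supported in $(0,1)$, with $\int\zeta=0$ and $\int\zeta^2=1$.
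* $\varphi_0$ is even and supported in $[-1,1]$, with $\varphi_0(0)=1$ and $\int\varphi_0=0$.

For $u\in[-1,1]^P$, indexed by the cells $\mathbf c\in\{0,\ldots,p-1\}^r$, put
$$g_u(\mathbf x_J)=\sum_{\mathbf c}u_{\mathbf c}\prod_{j\in J}\zeta(px_j-\mathbf c_j).$$
Then $g_u^\circ=g_u$, $|g_u|\le C$, and $\int g_ug_{u'}=\langle u,u'\rangle/P$.

In Case 1, let $\bar h=a^{1/\beta}/c_1$, $\varphi(x)=\varphi_0\{(x-x_0)/\bar h\}$, and $I=[x_0-\bar h,x_0+\bar h]\cap[0,1]$. In Case 2, let $I=[0,1]$, and let $\varphi$ be a polynomial with $\int_0^1\varphi=0$ and $\int\varphi\,d\nu=1$. Such a polynomial exists because $\nu$ is not uniform. These two identities also hold in Case 1 when $\varrho$ is small.

Put $\Phi_k=\prod_{l\in U_k}\varphi(x_l)$ and $\bar v=|I|^{q-r}\asymp a^{\gamma(q-r)/\beta}$. Then $|\Phi_k|\le C$ and $\omega:=\int\Phi_k^2\le C\bar v$. For $S\subset\{1,\ldots,M\}$ with $|S|\le s$, define
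$$f_{u,S}=a\,g_u\sum_{k\in S}\Phi_k.$$

**Lemma 3.** *For a suitable $c_1$ and all small $\varrho$, the function $f=f_{u,S}$ belongs to $\mathcal G(s)$, and*
$$|f_J|_*=\frac{a|S|\,\|u\|}{\sqrt P},\qquad\|f\|_\infty\le C\varrho,\qquad\int f^4\le Ca^2\varrho^2\bar v.$$

*Proof.* Let $\nu_j$ denote integration of $x_j$ against $\nu$. The term $f_{J'}$ is obtained by applying $\prod_{j\in J'}(\mathrm{Id}-\nu_j)\prod_{j\notin J'}\nu_j$ to $f$. This operator multiplies Hölder norms by at most $2^{|J'|}$.

If $J'\subset J$, the term is the image of $a|S|g_u$, whose Hölder norm is at most $C\varrho p^\beta\le Cc_1^\beta$. Any other nonzero term has $J'\subset J\cup U_k$ for one $k\in S$, and is the image of $ag_u\Phi_k$. The Hölder norm of this function is at most $Ca\max(p,1/\bar h)^\beta$ in Case 1 and $Cap^\beta$ in Case 2. Both bounds are at most $Cc_1^\beta$. Also $\|f\|_\infty\le Cas=C\varrho$. Hence $f\in\mathcal G(s)$ when $c_1$ and $\varrho$ are small.

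Next, $f_J^\circ=a|S|g_u$, which gives the size. Finally, the $\Phi_k$ are independent and centered, so $\int f^4\le Ca^4(s\bar v+s^2\bar v^2)\le Ca^2\varrho^2\bar v$. ∎

If $q=2$ and $x_0=1/2$, then $g_u(x_0)=0$ because $p$ is even. Thus $f_k=0$ for $k\ne1$, as claimed at the end of Section 5.

### A.4. Proof of Theorem 2

Take $\varrho=\rho$. Draw $u$ uniformly from $\{\pm1\}^P$, and draw $S$ uniformly among the $s$-element subsets of $\{1,\ldots,M\}$. Then $|f_J|_*=\rho$.

The likelihood ratio of one observation against $m=0$ is $\Lambda_f=\exp(Yf-f^2/2)$, and $E_0\Lambda_f\Lambda_{f'}=\int e^{ff'}$. The likelihood ratio of the mixture is
$$\Lambda=\sum_{B\subset\{1,\ldots,n\}}E_f\prod_{i\in B}\{\Lambda_f(\mathbf X_i,Y_i)-1\},$$
where $E_f$ averages over the prior. The summands are orthogonal under $m=0$. The projection $\Lambda^{\le D}$ onto statistics of degree at most $D$ keeps those with $|B|\le D$. For two independent draws $f,f'$ from the prior, we therefore have
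$$\|\Lambda^{\le D}-1\|^2\le E\sum_{i=1}^D\frac{|z|^i}{i!},\qquad z=n\Big(\int e^{ff'}-1\Big).\tag{A.4}$$

Put $H=|S\cap S'|$ and $t=na^2\omega$. The assumption $n\le cn_b$ gives
$$t\le Cc\big(\ell+\sqrt{P\ell/b}\big).\tag{A.5}$$
Since $|e^x-1-x|\le x^2$ for $|x|\le1$, Lemma 3 yields
$$|z|\le tH|\langle u,u'\rangle|/P+e_0,\qquad e_0=Cna^2\rho^2\bar v\le Cc.$$
The last inequality uses $\rho^2\ell\le1$ and $\rho^2P\le C$. The event $H=0$ thus contributes at most $\exp(e_0)-1$ to (A.4).

For $H\ge1$, put $\lambda=\max(1,H/b)$ and use $\sum_{i\le D}|z|^i/i!\le\lambda^D\exp(|z|/\lambda)$. If $D\le b\ell/12$, then $\lambda^D\le e^{H\ell/12}$. If $b=s$, then $\lambda=1$, and the same bound holds for every $D$.

The variable $\langle u,u'\rangle$ is a sum of $P$ independent signs, and $H/\lambda=\min(H,b)$. Therefore
$$E\{\exp(|z|/\lambda)\mid H\}\le2\exp\Big\{e_0+H\min\Big(t,\frac{t^2b}{2P}\Big)\Big\}.$$
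By (A.5), either $t\le2Cc\,\ell$ or $t^2b/P\le(2Cc)^2\ell$. For small $c$, the minimum is at most $\ell/12$.

Finally, $\Pr(H\ge k)\le(s^2/M)^k\le(Cd^{-1/3})^k$. Combining these bounds gives
$$\|\Lambda^{\le D}-1\|^2\le \exp(e_0)-1+2\exp(e_0)\sum_{k\ge1}(Cd^{-1/6})^k\le0.01$$
for small $c$ and $d\ge d_0$. Part (c) follows from the Cauchy–Schwarz inequality.

For (a), take $b=s$ and $D=n$. The total variation distance between the mixture and the null is then at most $0.05$. A $\rho$-correct output is empty under the null and nonempty under every alternative. This proves (a).

For (b), take $f=\rho g_u(\mathbf x_J)$, with $J$ uniform among $\lfloor d/r\rfloor$ disjoint $r$-element sets. As in Lemma 3, $f\in\mathcal G(1)$ and $|f_J|_*=\rho$. Repeat the calculation with $H=1\{J=J'\}$, $b=1$, $\lambda=1$, $t=n\rho^2$ and $e_0=Cn\rho^4$. ∎

### A.5. Proof of Theorem 3

We turn a planted clique instance into a regression sample. Step 1 below is the rejection kernel of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Rotating the resulting Gaussians follows Brennan and Bresler (2020), and splitting them is a weighted form of the Gaussian cloning in Brennan, Bresler and Huleihel (2018). The additional idea is to draw the responses first and then write the instance into the predictors.

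*Parameters.* A selector can discard observations, so we may assume that $\eta\beta/r<1/2$. Given $N$, let $p$ be the largest power of two with $P=p^r\le N/2$. Put $\varrho=(c_1/p)^\beta$ and $\rho=\varrho/\log P$, and define $s,d,n$ as in the theorem. All these parameters are polynomially bounded in $N$, and
$$t:=na^2\bar v=P^{1/2-\eta\beta/r+o(1)}.$$
Let $K_0=\lceil N^{1/2-\eta'}\rceil$ with $0<\eta'<\eta\beta/r$. Under PC, also take $\eta'<1/2-\chi\beta/r$, so that $s=o(K_0)$. Put $K=3K_0P/(2N)$.

*The input matrix.* Under PC, take the adjacency submatrix whose rows are the first $P$ vertices and whose columns are the next $\lfloor3sN/(4K_0)\rfloor$ vertices. The number of columns is $o(P)$, and hence $o(M)$ because $\chi'\ge r/\beta$. Add columns of fresh fair bits to reach $M$ columns.

Under BPC, take the first $P$ rows of an $N\times M$ instance with a $K_0\times s$ planted submatrix. Here $s=o(\sqrt M)$ because $\chi'\ge3\chi$.

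In both cases we have a $P\times M$ matrix of fair bits. Under the planted hypothesis, a submatrix $R\times S$ is set to one. By Chebyshev's inequality for hypergeometric counts, with probability tending to one,
$$K/2\le|R|\le K,\qquad s/2\le|S|\le s.$$
We condition on such $R$ and $S$. The null hypothesis corresponds to $S=\emptyset$.

*Step 1: Gaussian entries.* Let $\mu=1/\log P$, and let $\psi$ be the standard normal density. Let $\psi_1$ be the $N(\mu,1)$ density conditioned on $\{x:\exp(\mu x-\mu^2/2)\le3/2\}$. The excluded set has probability at most $\exp(-c\log^2P)$. Hence $\psi_1\le2\psi$ for large $P$, and $\psi_0=2\psi-\psi_1$ is a density.

Replace each one by a draw from $\psi_1$, and each zero by a draw from $\psi_0$. Both can be drawn by rejection from $\psi$, with acceptance probability $1/2$. A fair bit becomes exactly $N(0,1)$. Up to total variation $o(1)$, the resulting matrix is $\mu\mathbf 1_R\mathbf 1_S^T$ plus independent standard normal noise.

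*Step 2: spreading the signal.* Multiply the rows by independent random signs. Then multiply on the left by the orthogonal $P\times P$ Hadamard matrix. Given the signs, the result $G$ has mean $y\mathbf 1_S^T$ and independent standard normal noise, where $\|y\|^2=\mu^2|R|$. By Hoeffding's inequality, with probability at least $1-2/P$,
$$\|y\|_\infty\le y_*:=2\mu\sqrt{K(\log P)/P}.$$
Condition on such signs and put $u=y/y_*$. Then $u\in[-1,1]^P$ and $\|u\|^2/P\ge1/(8\log P)$. By Lemma 3, $f=f_{u,S}\in\mathcal G(s)$. Under the planted hypothesis, for large $P$,
$$|f_J|_*\ge\varrho/\sqrt{32\log P}=\rho\sqrt{(\log P)/32}\ge\rho.\tag{A.6}$$

*Step 3: generating the sample.* For $i\le n$ and $k\le M$, independently draw $\mathbf X_{iJ}$ uniform, $Y_i\sim N(0,1)$, and $B_{ik}\sim\mathrm{Bernoulli}(\bar v)$. Put $\bar Y_i=Y_i1\{|Y_i|\le\log P\}$, $\Phi_*=\|\Phi_1\|_\infty$, and
$$e_i=\sqrt{\pi/2}\;\Phi_*\,a\,\bar Y_i\,g_{\mathbf 1}(\mathbf X_{iJ})/y_*,$$
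where $\mathbf 1$ is the vector of ones.

For each cell $\mathbf c$ and column $k$, let $e^{\mathbf ck}$ be the vector of those $e_i$ with $\mathbf X_{iJ}$ in cell $\mathbf c$ and $B_{ik}=1$. Its length is binomial with mean $n\bar v/P=t/(a^2P)\ge ct$, which grows polynomially. By Chernoff's bound, all these lengths are at most $2n\bar v/P$ with probability tending to one. On that event,
$$\max_{\mathbf c,k}\|e^{\mathbf ck}\|^2\le C\,\frac{n\bar v}{P}\cdot\frac{a^2\log^2P}{y_*^2}\le\frac{Ct\log^3P}{K}\to0.$$
Abort if some $\|e^{\mathbf ck}\|>1$. Otherwise, for each $e=e^{\mathbf ck}$, form the vector
$$(W_{ik})_i=e\,G_{\mathbf ck}+(\mathrm{Id}-ee^T)^{1/2}\xi,$$
with a fresh standard normal vector $\xi$. Conditionally on all $\mathbf X_{iJ}$, $Y_i$ and $B_{ik}$, the $W_{ik}$ are independent normal variables with variance one and means
$$\sqrt{\pi/2}\;\Phi_*\,a\,\bar Y_i\,g_u(\mathbf X_{iJ})\,1\{k\in S\}.$$
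For the analysis, give them this same conditional law on the abort event. This changes the total variation by $o(1)$.

If $B_{ik}=0$, draw $\mathbf X_{iU_k}$ uniformly from the complement of $I^{q-r}$. If $B_{ik}=1$, draw it from the density $\{1+\mathrm{sgn}(W_{ik})\Phi_k/\Phi_*\}/\bar v$ on $I^{q-r}$. Draw any remaining predictors uniformly. The procedure does not use $u$ or $S$. It runs in polynomial time once each rejection sampler is capped at $N$ trials, which again costs $o(1)$ in total variation.

*The law of the output.* For $W\sim N(x,1)$, we have $E\,\mathrm{sgn}(W)=\sqrt{2/\pi}\,x+O(|x|^3)$ and $|E\,\mathrm{sgn}(W)|\le\sqrt{2/\pi}\,|x|$. Averaging over the $W_{ik}$ and $B_{ik}$ shows that the observations are independent and identically distributed. Their density with respect to the model $m=0$ is
$$\Lambda'=\prod_{k\in S}(1+\tau\Phi_k),$$
where $\tau=\tau(\mathbf X_J,Y)=a\bar Yg_u+O(a^3|Y|^3)$ and $|\tau|\le Ca|\bar Y|$. Under the null hypothesis, this is exactly the model $m=0$.

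Under the planted hypothesis, we compare $\Lambda'$ and $\Lambda_f$ through their common first-order term $1+Yf$. We have $s\tau^2\omega\le1$ for large $P$, and products of distinct $\Phi_k$ are orthogonal. Therefore
$$\begin{aligned}
E_0(\Lambda_f-1-Yf)^2&=\textstyle\int(e^{f^2}-1-f^2)\le\int f^4,\\
E_0\big(\Lambda'-1-\tau\textstyle\sum_{k\in S}\Phi_k\big)^2&=E_0\{(1+\tau^2\omega)^{|S|}-1-|S|\tau^2\omega\}\le Cs^2a^4\bar v^2,\\
E_0\big(\tau\textstyle\sum_{k\in S}\Phi_k-Yf\big)^2&\le Cs\bar v\,\{a^6+a^2\exp(-c\log^2P)\}.
\end{aligned}$$
Each right side is at most $Ca^2\varrho^2\bar v$ for large $P$. The same bound then holds for $E_0(\Lambda'-\Lambda_f)^2$.

On $\{|Y|\le\log P\}$ we have $\Lambda_f\ge1/2$, so $(\sqrt{\Lambda'}-\sqrt{\Lambda_f})^2\le2(\Lambda'-\Lambda_f)^2$. The complement has probability at most $\exp(-c\log^2P)$ under both laws. The squared Hellinger distance between the two $n$-sample laws is thus at most
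$$Cna^2\varrho^2\bar v+o(1)=Ct\varrho^2+o(1)\le Ct/P+o(1)\to0.$$

*Conclusion.* The output is within total variation $o(1)$ of a sample from $m=0$ or from $m=f$, according to the hypothesis. Run the selector on it, and declare the input planted if $J$ is selected. By (A.6), a uniformly consistent polynomial-time selector would solve the planted problem. This contradicts the assumed conjecture. ∎

### A.6. Proof of Theorem 4

(a) It suffices to attain error $C\rho$ and then rescale $\rho$. Here $v=1$. We allow $0\le r=|J|\le q$, with $P=1$, $\Psi=1$ and $|m_\emptyset|_*=|m_\emptyset|$ when $J=\emptyset$. The proofs of Lemmas 1 and 2 cover this case.

For a family $\mathcal A$ of $i\le2\bar s$ partner sets, use $p_i$ cells per axis, where $p_i$ is the smallest multiple of $\lceil\beta\rceil$ that is at least $\{s/(i\rho^2)\}^{1/(2\beta)}$. Since $r\le q\le2\beta$, the number of cells $P_i=p_i^r$ satisfies
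$$P_i\le Cs/(i\rho^2),\qquad P_i\le C(s/\rho^2)^{q/(2\beta)}.$$
By the assumption on $n$, both $P_ii^2\ell/n$ and $P_i^2i/n$ are small. Hence Lemma 2 applies with $t=(q+1)i\ell$. With probability at least $1-C/d$,
$$\|Z^{(1)}_{\mathcal A}-\theta_{\mathcal A}(m)\|^2\le C_2\,i(i\ell+P_i)/n\quad\text{for all such }J\text{ and }\mathcal A.\tag{A.7}$$

Let $\widehat m$ be a member of $\mathcal G(s)$ that satisfies (A.7) in place of $m$, or zero if there is none. The class is compact in the sup norm and the constraints are closed, so the choice can be made measurable.

Work on the event (A.7), and put $F=\widehat m-m$. The nonconstant terms of $F$ lie inside at most $2s$ sets of cardinality $q$. Let $\mathcal T$ consist of $\emptyset$ and all subsets of these sets.

For $J\in\mathcal T$, let $\mathcal A_J$ be the family of partner sets $U$ with $J\cup U\in\mathcal T$, and put $i_J=|\mathcal A_J|$. Then $i_J\le2\bar s$ and $\sum_Ji_J\le Cs$. The identity in Lemma 1(b) gives $\theta_{\mathcal A_J}(F)=\int\Psi F_J$. By Lemma 1(c) and (A.7),
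$$\sum_{J\in\mathcal T}|F_J|_*^2\le C\sum_{J\in\mathcal T}\Big\{\frac{i_J(i_J\ell+P_{i_J})}{n}+\frac{i_J\rho^2}{s}\Big\}\le C\rho^2.$$
By (1.2), the terms $F_J$ are orthogonal in $L^2(\nu^{\otimes d})$. Moreover, $F_J=\prod_{j\in J}(\mathrm{Id}-\nu_j)F_J^\circ$, so $\|F_J\|_\nu\le\|F_J^\circ\|_\nu\le C|F_J|_*$. This proves (a).

(b) Use the reduction of A.5 with $r=q-1$, which supplies at least the stated number of observations. The density of $\nu$ is bounded below. Under the planted hypothesis, (A.6) therefore gives, for large $P$,
$$\|f\|_\nu\ge\|f_J\|_\nu\ge c|f_J|_*\ge4\rho.$$
Truncate the estimator to $[-L,L]$, which does not increase its error. If it met the stated guarantee, then with probability tending to one, $\|\widehat m\|_\nu\le\rho$ under the null hypothesis and $\|\widehat m\|_\nu\ge3\rho$ under the planted one. Averaging $\widehat m^2$ over $\lceil\rho^{-5}\rceil$ draws from $\nu^{\otimes d}$ estimates $\|\widehat m\|_\nu^2$ with error $o_p(\rho^2)$. This distinguishes the two hypotheses in polynomial time, contradicting BPC. ∎
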